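\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\qB}{q_{\rm B}}
\newcommand{\qE}{q_{\rm ES}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\toP}{\overset{\PP}{\longrightarrow}}

\title{Rank-one matrix estimation: optimal early stopping\\ and an $n$-step threshold for gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n\times n$ rank-one matrix is observed in Gaussian noise, and gradient descent on the sphere is started from a vector correlated with the hidden one. Bodin and Macris solved the gradient flow for large $n$ and noticed that the overlap can rise above its limit before relaxing. We ask how the top of this bump compares with the Bayes-optimal overlap, and whether tuning the algorithm can close the gap. The top always reaches a fraction $\kappa\approx0.714$ of the optimal squared overlap. At or above the spectral threshold, an explicit stopping time gives the fraction $\sqrt{2/\pi}$. Both constants are sharp. No schedule of learning rates and momenta improves on the stopped flow unless it makes the iterates oscillate. Even with oscillations, no schedule is Bayes-optimal within $(1-\epsilon)n$ steps, however it depends on the data, whereas $n$ steps suffice. The proofs rest on a comparison of spectral measures and on a bound for the number of eigenvalues at which a real-rooted polynomial can be nearly constant.
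\end{abstract}

\section{Introduction}

A user of gradient descent chooses the learning rates, the momenta and the stopping time. These choices affect the statistical quality of the output, but it is rarely known what the best choice achieves. We study this question for the spiked Wigner model with a warm start.

Let $\theta^*\in\mathbb S^{n-1}(\sqrt n)$ be a hidden vector and let
\[
Y=\theta^*\theta^{*T}+\sqrt{n/\lambda}\;\xi .
\]
Here $\lambda>0$, and $\xi$ is symmetric with independent entries $\xi_{ij}\sim\mathcal N(0,1+\delta_{ij})$, $i\le j$. We are also given $\theta_0\in\mathbb S^{n-1}(\sqrt n)$ with $\ip{\theta^*}{\theta_0}=\alpha n$, where $\alpha\in(0,1)$ is fixed. The pair $(\theta^*,\theta_0)$ is uniform among such pairs and independent of $\xi$. An \emph{estimator} is a measurable function $\hat\theta(Y,\theta_0)$ with values on the sphere, which may depend on $\lambda$ and $\alpha$. Its \emph{overlap} is $n^{-1}\ip{\theta^*}{\hat\theta}$.

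The cost $\mathcal H(\theta)=\frac1{4n}\|Y-\theta\theta^T\|_F^2$ has spherical gradient $D\mathcal H(\theta)=-\frac1nY\theta+\frac1{n^2}\ip{\theta}{Y\theta}\theta$. Gradient flow is
\begin{equation}\label{eq:flow}
\frac{d\theta(\tau)}{d\tau}=-D\mathcal H(\theta(\tau)),\qquad\theta(0)=\theta_0 .
\end{equation}
Gradient descent with heavy-ball momentum is the iteration
\begin{equation}\label{eq:gd}
\tilde\theta_{k+1}=\theta_k-\eta_kD\mathcal H(\theta_k)+\gamma_k(\theta_k-\theta_{k-1}),\qquad
\theta_{k+1}=\sqrt n\,\frac{\tilde\theta_{k+1}}{\|\tilde\theta_{k+1}\|},
\end{equation}
with $\theta_{-1}=\theta_0$. A \emph{schedule} consists of a number of steps $K$, learning rates $\eta_k>0$ and momenta $\gamma_k\ge0$. All of these may be arbitrary measurable functions of $(Y,\theta_0)$, so line searches, restarts of the momentum and data-driven stopping rules are included. The iteration is well defined because $\ip{\tilde\theta_{k+1}}{\theta_k}\ge n$. We write $q_K$ for the overlap of $\theta_K$.

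Bodin and Macris \cite{BM} computed the limit $\bar q(\tau)$ of the overlap of \eqref{eq:flow}. As $\tau\to\infty$ it tends to $\sqrt{(1-1/\lambda)_+}$, the overlap of the top eigenvector of $Y$. They observed that $\bar q$ can pass through a higher maximum on the way, and suggested stopping early. The starting point carries information about $\theta^*$, which the flow first combines with $Y$ and then forgets. The natural benchmark for the bump is therefore the best estimator based on \emph{both} $Y$ and $\theta_0$. How close does the bump come to it, and can a schedule reach it?

\medskip
{\bf Contribution:} Let $\qE=\sup_\tau\bar q(\tau)$ and let $\qB$ be the Bayes-optimal overlap. Theorem \ref{th:bump} shows that the bump exists for all $(\lambda,\alpha)$ and never reaches $\qB$. It also determines the infimum of $\qE^2/\qB^2$, which is $\kappa\approx0.714$ over all parameters and $\sqrt{2/\pi}$ over $\lambda\ge1$. Theorem \ref{th:calm} shows that no non-oscillating run of \eqref{eq:gd}, of any length, exceeds $\qE$. Theorem \ref{th:threshold} treats all schedules and shows that the number of steps needed for Bayes optimality is $(1+o(1))n$. For $\alpha$ close to $1$ we obtain the exact optimum below this threshold, which is again $\qE$.

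\medskip
{\bf Related Work:} Exact solutions for spherical dynamics go back to \cite{CD}. For the spiked model they have been extended to Langevin dynamics \cite{LSS,DMFT}, and learning-rate decay in the presence of thermal noise is studied in \cite{ARB}. A transient optimum in an anisotropic linear model is described in \cite{CFB}. These works follow specified dynamics, whereas we need bounds valid for every schedule.

The closest results on early stopping concern regression. Ali, Kolter and Tibshirani \cite{AKT} prove that optimally stopped gradient flow for least squares has at most $1.2147$ times the Bayes risk of optimally tuned ridge regression; see also \cite{RDR}. A ratio of risks says nothing about a ratio of overlaps when the overlaps are small, and this is where our constants are approached. Boncoraglio and Zdeborov\'a \cite{BZ} show, in a kernel model, that the flow at finite time misses the optimal spectral filter. Our strict inequality $\qE<\qB$ has the same cause, the equality case of Cauchy--Schwarz.

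The value $\qB$ is not new. It is the replica-symmetric value \cite{LM} for a Gaussian prior with Gaussian side information. Approximate message passing reaches it, and is optimal among first-order methods with a bounded number of iterations \cite{CMW,MW}. Those theorems do not say whether \eqref{eq:gd} can do as well. Recent lower bounds for schedules \cite{MC,MZ} concern predetermined parameters and worst-case convex optimization rates. We know of no earlier sharp threshold for adaptive schedules in this model.

We use several classical ideas. Three-term recurrences produce real-rooted polynomials \cite{Sz}. Uniform limits of such polynomials on an interval are very restricted \cite{CK}; here we need a finite version, on $n$ random points and sharp in the degree. The $n$-step schedule perturbs the finite termination of gradient descent given by the Cayley--Hamilton theorem. Related controllability questions for shifted iterations appear in \cite{HW}. We also use the dispersive order and its sign-change criterion \cite{Sh}, and a comparison of spherical and Gaussian measures in the spirit of \cite{GM}.

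\medskip
{\bf Organization of the paper:} Section \ref{sec:results} states and discusses the theorems. Section \ref{sec:filters} contains three deterministic lemmas and section \ref{sec:conc} the probabilistic input. The theorems are proved in sections \ref{sec:bump} and \ref{sec:schedules}. The appendices prove the propositions of section \ref{sec:conc} and treat the limiting regimes.

Throughout, $\lambda$ and $\alpha$ are fixed as $n\to\infty$. We write $\toP$ for convergence in probability and $o_\PP(1)$ for a term that tends to zero in probability. ``With high probability'' means with probability tending to one.

\section{Analytical results and illustrations}\label{sec:results}

\subsection{Main results}

Set
\[
s=\frac{\alpha^2}{1-\alpha^2},\qquad a=(1-\sqrt\lambda)^2,\qquad b=(1+\sqrt\lambda)^2,
\]
and let $\nu$ be the Marchenko--Pastur probability law
\[
\nu(dw)=\frac{\sqrt{(w-a)(b-w)}}{2\pi\lambda w}\,\mathbf 1_{(a,b)}(w)\,dw+\Bigl(1-\frac1\lambda\Bigr)_+\delta_0(dw).
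\]
We shall see in section \ref{sec:conc} that the limit computed in \cite{BM}, and the largest limiting overlap of any estimator, are given by
\begin{equation}\label{eq:qbar}
\bar q(\lambda t)=\frac{\sqrt s\int e^{-tw}\,d\nu}{\bigl(\int(s+w)e^{-2tw}\,d\nu\bigr)^{1/2}},\qquad
\qB^2=\int\frac{s}{s+w}\,d\nu .
\end{equation}
Equivalently, $\qB^2$ is the root in $(0,1)$ of $Q/(1-Q)=s+\lambda Q$. Define
\begin{equation}\label{eq:kappa}
\kappa=\max_{t>0}\;8\sqrt{\frac{2t}{\pi}}\,\Bigl(1-\sqrt{\pi t}\,e^{t}\operatorname{erfc}\sqrt t\Bigr)^2 .
\end{equation}
Numerically $\kappa\approx0.714$, attained near $t=0.109$. The proofs do not use these values.

\begin{theorem}[Height of the bump]\label{th:bump}
For all $\lambda>0$ and $\alpha\in(0,1)$, the supremum $\qE$ is attained at some $\tau\in[\frac\lambda{s+b},\frac\lambda s]$, and $\sqrt{(1-1/\lambda)_+}<\qE<\qB$. Moreover:
\begin{enumerate}
\item[(i)] $\qE^2\ge\kappa\,\qB^2$. The ratio $\qE^2/\qB^2$ tends to $\kappa$ when $\lambda\uparrow1$ and $\alpha/(1-\lambda)\to0$.
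\item[(ii)] If $\lambda\ge1$, then
\[
\bar q\Bigl(\frac{\lambda(1-\alpha^2)}{4\alpha^2}\Bigr)^2\ge\sqrt{\frac2\pi}\;\qB^2 .
\]
The ratio $\qE^2/\qB^2$ tends to $\sqrt{2/\pi}$ when $\lambda=1$ and $\alpha\to0$.
\end{enumerate}
\end{theorem}

Call a run of \eqref{eq:gd} \emph{non-oscillating} if the component of $\theta_k$ along the eigenvector of the smallest eigenvalue of $Y$ keeps the same strict sign for $0\le k\le K$. This holds, for example, if there is no momentum and every $\eta_k$ is less than the reciprocal of the width of the spectrum of $Y/n$.

\begin{theorem}[Non-oscillating runs]\label{th:calm}
For every sequence of schedules, with no restriction on $K$, and every $\epsilon>0$,
\[
\PP\bigl(\text{the run is non-oscillating and }|q_K|>\qE+\epsilon\bigr)\longrightarrow0 .
\]
\end{theorem}

\begin{theorem}[Threshold at $n$ steps]\label{th:threshold}
Let $\lambda>0$.
\begin{enumerate}
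\item[(i)] For each $\epsilon\in(0,1)$ there is $\delta=\delta(\lambda,\epsilon)>0$ such that, for every $\alpha\in(0,1)$ and every sequence of schedules with $K\le(1-\epsilon)n$,
\[
q_K^2\le\max\bigl\{\qE^2,\ \qB^2-\delta\alpha^2(1-\alpha^2)\bigr\}+o_\PP(1).
\]
The maximum is strictly less than $\qB^2$.
\item[(ii)] For every $\alpha\in(0,1)$ there are schedules with $K=n$ and no momentum such that $q_K\toP\qB$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:exact}
For every $\lambda>0$ and $\epsilon\in(0,1)$ there is $\alpha_0<1$ such that, for $\alpha\in(\alpha_0,1)$, the largest limiting overlap of schedules with $K\le(1-\epsilon)n$ is exactly $\qE$.
\end{corollary}

\subsection{Discussion}

The gain from early stopping can be large. At $\lambda=1$ and small $\alpha$, the squared overlap starts at $\alpha^2$ and ends at $0$. At time about $1/(4\alpha^2)$ it is asymptotic to $\sqrt{2/\pi}\,\alpha$, while $\qB^2\sim\alpha$.

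Oscillations can help. Appendix \ref{app:example} gives parameters for which three long steps strictly exceed $\qE$. So the hypothesis of theorem \ref{th:calm} cannot be dropped, and corollary \ref{cor:exact} does not extend to all $(\lambda,\alpha)$.

The threshold is a property of the last iterate of \eqref{eq:gd}. The estimation problem itself is easy: a positive combination of the first $O(\log(1/\epsilon))$ iterates of a non-oscillating run has overlap within $\epsilon$ of $\qB$; see \eqref{eq:neumann}. The $n$-step schedule uses the whole spectrum and exact arithmetic, and serves only to show that the threshold is sharp.

\section{Spectral filters}\label{sec:filters}

Write $u=\theta^*/\sqrt n$, $x_k=\theta_k/\sqrt n$, $x(\tau)=\theta(\tau)/\sqrt n$ and $H=\xi/\sqrt n$. Define
\[
W=(1+\lambda)I-\frac\lambda nY=(1+\lambda)I-\sqrt\lambda H-\lambda uu^T .
\]
Almost surely $W$ has simple eigenvalues $w_1<\dots<w_n$, with unit eigenvectors $\mathbf e_i$, and all $c_i=\ip{x_0}{\mathbf e_i}$ are nonzero. We have $D\mathcal H(\theta_k)=\lambda^{-1}(W-\rho_k)\theta_k$ with $\rho_k=\ip{x_k}{Wx_k}$, and likewise for the flow. Hence
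\begin{equation}\label{eq:exp}
x(\lambda t)=\frac{e^{-tW}x_0}{\|e^{-tW}x_0\|}.
\end{equation}
A step without momentum multiplies $x_k$ by a positive multiple of
\begin{equation}\label{eq:factor}
r-W,\qquad r=\rho_k+\lambda/\eta_k ,
\end{equation}
and every $r>\rho_k$ arises from some $\eta_k>0$.

\begin{lemma}\label{le:roots}
For every run of \eqref{eq:gd} we have $x_K=p_K(W)x_0$, where $p_K$ is a polynomial of degree $K$ with only real roots. If the run is non-oscillating, all its roots exceed $w_n$.
\end{lemma}

\begin{proof}
The iteration has the form $x_{k+1}=A_k(B_k-W)x_k-C_kx_{k-1}$, with $A_k>0$, $B_k\in\mathbb R$, $C_k\ge0$ and $C_0=0$. Thus $x_k=p_k(W)x_0$ with $p_k=A_0\cdots A_{k-1}P_k$, where $P_0=1$, $P_1=B_0-w$ and
\[
P_{k+1}=(B_k-w)P_k-\frac{C_k}{A_kA_{k-1}}P_{k-1}.
\]
Therefore $P_k(w)=\det(J_k-w)$, where $J_k$ is the leading $k\times k$ block of the real symmetric tridiagonal matrix with diagonal entries $B_j$ and off-diagonal entries $(C_j/(A_jA_{j-1}))^{1/2}$. So the roots are real.

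We have $\ip{x_k}{\mathbf e_n}=p_k(w_n)c_n$. In a non-oscillating run, all leading principal minors of $J_K-w_n$ are therefore positive, and this matrix is positive definite.
\end{proof}

The Bayes-optimal filter will be $g(w)=1/(s+w)$, which is log-convex. The modulus of a real-rooted polynomial is log-concave between its roots. The next lemma shows that among log-concave filters an exponential is best.

\begin{lemma}\label{le:chord}
Let $I\subset(-s,\infty)$ be a compact interval, and let $\mu$ be a finite measure on $I$ whose support has at least two points. Let $p$ be continuous, positive and log-concave on $I$. Then there is $t\in g(I)$ such that
\[
\frac{\int pg\,d\mu}{\|p\|_{L^2(\mu)}}\le\frac{\int e^{-tw}g\,d\mu}{\|e^{-tw}\|_{L^2(\mu)}} .
\]
\end{lemma}

\begin{proof}
Rescale $p$ so that it is the orthogonal projection of $g$ on the line $\mathbb Rp$. Then $\int p(p-g)\,d\mu=0$, so either $p>g$ somewhere or $p=g$ on the support of $\mu$. Since $\log p-\log g$ is concave, in both cases $\{p\ge g\}$ is an interval $[w',w'']$ with $w'<w''$.

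Let $h(w)=ce^{-tw}$ agree with $g$ at $w'$ and $w''$. As $(\log g)'=-g$, the mean value theorem gives $t\in g(I)$. On $[w',w'']$ we have $g\le h\le p$. If $w''$ is not the right end of $I$, then $p(w'')=h(w'')$ and $p(w')\ge h(w')$. Concavity of $\log p$ and convexity of $\log g$ then give $p\le h\le g$ to the right of $w''$. The same holds to the left of $w'$.

Thus $|g-h|\le|g-p|$ on $I$. The line $\mathbb Rh$ is at least as close to $g$ as the line $\mathbb Rp$, which is the claim.
\end{proof}

Roots inside the spectrum require a different argument.

\begin{lemma}\label{le:count}
Let $f$ be a real polynomial of degree $d$ with only real roots, at least one of which lies in a compact interval $J$. Let $X\subset J$ be a set of points at mutual distances at least $h>0$, and suppose $e^{-\omega}\le f\le e^{\omega}$ on $X$. Then
\[
\#X\le d+2+4\sqrt\omega\,|J|/h .
\]
\end{lemma}

\begin{proof}
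Let $I_1,\dots,I_N$ be the components of $J\setminus f^{-1}(0)$ that meet $X$. The polynomial is positive on each of them. Two consecutive ones are therefore separated by at least two roots, counted with multiplicity, and so $2N\le d+2$.

Each $I_j$ has a root as an endpoint. On $I_j$ we thus have
\[
(\log f)''(w)=-\sum_{f(r)=0}(w-r)^{-2}\le-|I_j|^{-2}.
\]
Suppose $I_j$ contains $n_j\ge3$ points of $X$, and let $y_1<y_2<y_3$ be the first, a median and the last of them. Comparing $\log f(y_2)$ with the chord over $[y_1,y_3]$ gives
\[
2\omega\ge\frac{(y_2-y_1)(y_3-y_2)}{2|I_j|^2}\ge\frac{(n_j-2)^2h^2}{8|I_j|^2}.
\]
Hence $n_j\le2+4\sqrt\omega\,|I_j|/h$. This also holds when $n_j\le2$, and we sum over $j$.
\end{proof}

\section{Concentration results}\label{sec:conc}

The first proposition collects standard facts, and the second identifies the Bayes estimator. Both are proved in appendix \ref{app:bayes}.

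\begin{proposition}\label{pr:spectral}
For every $\epsilon>0$, the spectrum of $W$ lies in $[-\epsilon,b+\epsilon]$ with high probability. If $f$ is continuous near $[0,b]$, then $\frac1n\operatorname{Tr}f(W)\toP\int wf\,d\nu$, and
\[
\ip u{f(W)x_0}\toP\alpha\int f\,d\nu,\qquad
\ip{x_0}{f(W)x_0}\toP(1-\alpha^2)\int(s+w)f\,d\nu .
\]
\end{proposition}

With \eqref{eq:exp} this gives the first formula in \eqref{eq:qbar}. From now on we work on the high probability event
\begin{equation}\label{eq:good}
-\min(s/2,1)<w_1<w_n<b+1,
\end{equation}
and we set
\[
m=\frac s\alpha\,(s+W)^{-1}x_0 .
\]
Since $s(1-\alpha^2)=\alpha^2$, proposition \ref{pr:spectral} gives $\|m\|\toP\qB$, with $\qB$ as in \eqref{eq:qbar}.

\begin{proposition}\label{pr:bayes}
For every sequence of estimators $\hat\theta=\sqrt n\,\hat x$, we have $\ip u{\hat x}=\ip m{\hat x}+o_\PP(1)$. In particular $|\ip u{\hat x}|\le\qB+o_\PP(1)$, and the overlap of $\sqrt n\,m/\|m\|$ tends to $\qB$.
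\end{proposition}

This proposition handles all dependence of the schedule on the data. It leaves the geometric question of how well $p_K(W)x_0$ can align with $m$. To apply lemma \ref{le:count} we need the following fact, proved in appendix \ref{app:regular}.

\begin{proposition}\label{pr:regular}
For all $\lambda>0$ and $\epsilon\in(0,1)$ there is $\sigma>0$, independent of $\alpha$, such that with high probability at least $(1-\epsilon/2)n$ indices $i<n$ satisfy
\begin{equation}\label{eq:regular}
w_{i+1}-w_i\ge\frac\sigma n\qquad\text{and}\qquad c_i^2\ge\frac{\sigma(1-\alpha^2)}n .
\end{equation}
\end{proposition}

\section{Analysis of the bump}\label{sec:bump}

Let $w$ have the probability law $\frac s{\qB^2}\frac{\nu(dw)}{s+w}$, and put $V=s+w$. From \eqref{eq:qbar},
\begin{equation}\label{eq:eff}
\frac{\bar q(\lambda t)^2}{\qB^2}=\frac{(\E\,Ve^{-tV})^2}{\E\,V^2e^{-2tV}}=1-\min_{c>0}\E\bigl(1-cVe^{-tV}\bigr)^2 .
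\end{equation}
For any positive random variable $V$, let $\mathcal E(V)$ be the supremum of the right side over $t>0$. It is unchanged when $V$ is multiplied by a positive constant. For our $V$ it equals $\qE^2/\qB^2$.

The extremal cases will be the variables $V_0$ and $V_1$ on $(1,\infty)$ with densities
\[
f_0(v)=\frac{2\sqrt{v-1}}{\pi v^2},\qquad f_1(v)=\frac1{\pi v\sqrt{v-1}} .
\]
We have $\int_0^\infty\frac{\sqrt y}{1+y}e^{-ty}dy=\sqrt{\pi/t}-\pi e^t\operatorname{erfc}\sqrt t$. It follows that for $V_0$ the middle expression in \eqref{eq:eff} is the function maximized in \eqref{eq:kappa}. For $V_1$ it is $\sqrt{2/\pi}\,\sqrt t/(t+\frac14)$. Therefore
\begin{equation}\label{eq:extremal}
\mathcal E(V_0)=\kappa,\qquad\mathcal E(V_1)=\sqrt{2/\pi}.
\end{equation}

\begin{proof}[Proof of theorem \ref{th:bump}]
{\it A) Existence of the bump.} Apply lemma \ref{le:chord} with $\mu=(s+w)\nu$, $I=[0,b]$ and $p$ an arbitrary exponential. It shows that the supremum of $\bar q(\lambda t)$ may be restricted to $t\in[\frac1{s+b},\frac1s]$, where it is attained. Since $Ve^{-tV}$ is not almost surely constant, \eqref{eq:eff} gives $\qE<\qB$.

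For $t=1/s$ and $c=e/s$, the variable $cVe^{-tV}$ lies in $(0,1]$ and equals $1$ when $V=s$. Hence $\qE^2>\qB^2\,\PP(V=s)=(1-1/\lambda)_+$.

\smallskip
{\it B) For $\lambda\le1$, $\log V$ is less dispersed than $\log V_0$.} Every positive multiple of $V$ has a density of the form
\[
f(v)\propto\frac{\sqrt{(v-A)(B-v)}}{v(v-S)}\,\mathbf 1_{(A,B)}(v),\qquad0<S\le A<B .
\]
We claim that $\{f>f_0\}$ is an interval. On $(\max(1,A),B)$ the ratio $f/f_0$ is proportional to
\[
R(v)=\sqrt{\frac{v-A}{v-1}}\cdot\frac v{v-S}\cdot\sqrt{B-v}.
\]
If $A\le1$, all three factors are nonincreasing and $f_0$ vanishes on $(A,1]$, so the claim holds. If $A>1$, then
\[
(v-A)(v-1)\frac{R'(v)}{R(v)}=\frac{A-1}2-S\,\frac{v-A}{v-S}\cdot\frac{v-1}v-\frac{(v-A)(v-1)}{2(B-v)} .
\]
The right side is decreasing, so $R$ is unimodal and the claim holds again.

Let $T$ be the smooth increasing map on $(1,\infty)$ such that $T(V_0)$ has the law of $V$. We show that $vT'(v)/T(v)\le1$. Fix $v_*>1$ and rescale $V$ so that $T(v_*)=v_*$, which does not change this quantity. It now equals $f_0(v_*)/f(v_*)$ at $v_*$, and $f-f_0$ has integral zero on each side of $v_*$. If $f(v_*)<f_0(v_*)$, the claim would give $f\le f_0$ on one whole side, with strict inequality near $v_*$. This is impossible.

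Hence $T(v)/v$ is nonincreasing. We extend $T$ by $T(v)=T(1+)v$ on $(0,1]$, which preserves this property.

\smallskip
{\it C) Less dispersion gives a higher bump.} For $0<v_1<v_2$ and $v>0$, let $\psi(v;v_1,v_2)$ be $\log v$ minus the value at $v$ of the affine function interpolating $\log$ at $v_1$ and $v_2$. It is positive for $v\in(v_1,v_2)$ and negative outside $[v_1,v_2]$. It is invariant under a common dilation of its three arguments. By concavity of $\log$, its modulus decreases when the smallest or the largest argument moves towards the middle one.

The map $T$ preserves the order of any three points and does not increase their consecutive ratios. Therefore
\begin{equation}\label{eq:psi}
\psi\bigl(T(v);T(v_1),T(v_2)\bigr)\ \text{ lies between $0$ and }\ \psi(v;v_1,v_2).
\end{equation}
Fix $t>0$ and let $\phi(v)=cve^{-tv}$, with $c$ optimal for $V_0$ in \eqref{eq:eff}. Then $\E[\phi(V_0)(\phi(V_0)-1)]=0$, so $\max\phi>1$. Thus $\phi=1$ at two points $v_1<v_2$, and $\phi=\exp\psi(\cdot\,;v_1,v_2)$.

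The function $\tilde\phi=\exp\psi(\cdot\,;T(v_1),T(v_2))$ has the form $\tilde cve^{-\tilde tv}$ with $\tilde c,\tilde t>0$. By \eqref{eq:psi}, $|1-\tilde\phi(T(v))|\le|1-\phi(v)|$ for all $v$. We conclude that $\mathcal E(V)\ge\mathcal E(V_0)=\kappa$ when $\lambda\le1$.

\smallskip
{\it D) The case $\lambda\ge1$.} Put $\kappa_1=\sqrt{2/\pi}$, $y=w/s$ and
\[
\phi(y)=\frac{1+y}{\sqrt2}\,e^{-y/4},\qquad k(y)=\frac{1-\kappa_1-(1-\phi(y))^2}{1+y}.
\]
By \eqref{eq:eff} with $t=1/(4s)$, it suffices to prove $\int k(w/s)\,\nu(dw)\ge0$.

On $[0,\infty)$ the function $\phi$ increases from $\phi(0)>0.7$ to $\phi(3)<1.34$, and then decreases to zero. Since $\sqrt{1-\kappa_1}>0.44$, the function $k$ changes sign exactly once, from positive to negative, at some $y_0$.

Let $r=\sqrt{a/s}$. As $\sqrt{ab}=\lambda-1$, the image of $\nu$ under $w\mapsto w/s$ is
\[
\frac{\sqrt s}{2\lambda}\,h(y)\,\nu_r(dy),\qquad h(y)=\sqrt{(b-sy)_+},\qquad
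\nu_r(dy)=\frac{\sqrt{(y-r^2)_+}}{\pi y}\,dy+2r\,\delta_0(dy).
\]
The function $h$ is nonnegative and nonincreasing, so $hk\ge h(y_0)k$. It remains to prove $\int k\,d\nu_r\ge0$. For $r=0$,
\[
\int k\,d\nu_0=\int_0^\infty\Bigl(\sqrt2\,e^{-y/4}-\frac{1+y}2e^{-y/2}-\frac{\kappa_1}{1+y}\Bigr)\frac{dy}{\pi\sqrt y}=2\kappa_1-\kappa_1-\kappa_1=0 .
\]
To pass from $\nu_0$ to $\nu_r$ we add the atom $2r\delta_0$ and remove a positive measure of mass
\[
\int_0^\infty\frac{\sqrt y-\sqrt{(y-r^2)_+}}{\pi y}\,dy=r .
\]
Since $k(0)=\sqrt2-\frac12-\kappa_1$ and $k\le1-\kappa_1$, we obtain
\[
\int k\,d\nu_r\ge2rk(0)-r(1-\kappa_1)=r\bigl(2\sqrt2-2-\kappa_1\bigr)\ge0,
\]
because $2\sqrt2-2>0.82>\kappa_1$. This proves the inequality in (ii).

\smallskip
{\it E) Sharpness.} The two limits in the theorem are derived from \eqref{eq:extremal} in appendix \ref{app:sharp}. The second limit, together with step C at $\lambda=1$, shows that $\kappa\le\kappa_1$. Step D therefore gives the inequality in (i) for $\lambda>1$ as well.
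\end{proof}

\section{Analysis of general schedules}\label{sec:schedules}

\begin{proof}[Proof of theorem \ref{th:calm}]
Suppose $p_K$ has no root in $I=[w_1,w_n]$. Then $|p_K|$ is positive and log-concave on $I$. Lemma \ref{le:chord} with $\mu=\sum_ic_i^2\delta_{w_i}$ gives, on the event \eqref{eq:good},
\begin{equation}\label{eq:noroot}
|\ip m{x_K}|\le\max_{0\le t\le2/s}\ip m{x(\lambda t)}=\qE+o_\PP(1).
\end{equation}
For the equality, note that $\ip m{x(\lambda t)}\toP\bar q(\lambda t)$ for each $t$ by proposition \ref{pr:spectral}, and that these functions of $t$ are Lipschitz uniformly in $n$. By lemma \ref{le:roots}, the bound \eqref{eq:noroot} applies to every non-oscillating run. Proposition \ref{pr:bayes} concludes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:threshold}]
{\it A) At most $(1-\epsilon)n$ steps.} By proposition \ref{pr:bayes} it suffices to bound $\ip m{x_K}^2$. If $p_K$ has no root in $J=[w_1,w_n]$ we use \eqref{eq:noroot}. So assume that it has one, and that $\ip m{x_K}\neq0$. The polynomial
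\[
f(w)=\frac\alpha s\ip m{x_K}\,(s+w)\,p_K(w)
\]
has degree $K+1$, only real roots, and a root in $J$. The vector $f(W)m=\ip m{x_K}x_K$ is the orthogonal projection of $m$ on $\mathbb Rx_K$. Hence
\begin{equation}\label{eq:deficit}
\|m\|^2-\ip m{x_K}^2=\sum_i\ip m{\mathbf e_i}^2\bigl(1-f(w_i)\bigr)^2 .
\end{equation}

Take $\sigma$ from proposition \ref{pr:regular}, and call $i$ regular if it satisfies \eqref{eq:regular}. The eigenvalues with regular indices are at mutual distances at least $\sigma/n$, and $|J|\le b+2$. Define $\omega$ by $4\sqrt\omega\,(b+2)/\sigma=\epsilon/4$. By lemma \ref{le:count}, at most $(1-\epsilon)n+3+\epsilon n/4$ regular indices satisfy $e^{-\omega}\le f(w_i)\le e^\omega$. With high probability, at least $\epsilon n/5$ regular indices therefore satisfy $|1-f(w_i)|\ge1-e^{-\omega}$.

Every regular index also satisfies
\[
\ip m{\mathbf e_i}^2=\frac{s^2c_i^2}{\alpha^2(s+w_i)^2}\ge\frac{\sigma s}{n(s+b+1)^2}\ge\frac{\sigma\,\alpha^2(1-\alpha^2)}{n(b+1)^2},
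\]
where we used $s/(s+1)^2=\alpha^2(1-\alpha^2)$. So the right side of \eqref{eq:deficit} is at least $\delta\alpha^2(1-\alpha^2)$, with
\[
\delta=\frac{\epsilon\sigma(1-e^{-\omega})^2}{5(b+1)^2}.
\]
Since $\|m\|\toP\qB$ and $\qE<\qB$, this proves (i).

\smallskip
{\it B) Exactly $n$ steps.} Fix the data, with $n\ge2$. Let $\chi(w)=\prod_i(w_i-w)$, and let $L$ be the polynomial of degree less than $n$ that agrees with $g$ at $w_1,\dots,w_n$. The roots of $\chi$ are simple, so for small $\zeta>0$
\[
\chi(w)+\zeta L(w)=\prod_{i=1}^n(r_i-w),\qquad r_i=w_i-\zeta\,\frac{g(w_i)}{\chi'(w_i)}+O(\zeta^2)\in\mathbb R .
\]
As $\chi(W)=0$, the vector $\prod_i(r_i-W)x_0=\zeta g(W)x_0$ is a positive multiple of $m$.

We apply the factors in the order $r_n,r_{n-1},\dots,r_1$. By \eqref{eq:factor}, the factor $r_j-W$ is a step with positive learning rate if $r_j$ exceeds the Rayleigh quotient of $W$ at $z_j=\prod_{i>j}(r_i-W)x_0$. As $\zeta\to0$, the components of $z_j$ along $\mathbf e_1,\dots,\mathbf e_j$ have nonzero limits and the others are $O(\zeta)$.

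For $j\ge2$ the quotient thus has a limit strictly below $w_j=\lim r_j$. For $j=1$ the quotient is $w_1+O(\zeta^2)$, whereas $r_1-w_1$ is positive and of order $\zeta$, because $g(w_1)>0>\chi'(w_1)$. So every small $\zeta$ works. Taking the largest admissible $\zeta\in\{2^{-l}:l\ge1\}$ defines a measurable schedule with $x_n=m/\|m\|$. Proposition \ref{pr:bayes} gives (ii).
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:exact}]
For $y\ge0$ we have $0\le1-(1+y)e^{-y}\le y^2/2$. Taking $t=1/s$ and $c=e/s$ in \eqref{eq:eff} gives $\qB^2-\qE^2\le b^4/(4s^4)$. For large $s$ this is less than $\delta s/(s+1)^2$, and the maximum in theorem \ref{th:threshold}(i) is then $\qE^2$.

Conversely, let $\bar q(\lambda t)=\qE$, and take $K=\lfloor\sqrt n\rfloor$ steps \eqref{eq:factor} with $r=K/t$. Since $(1-tW/K)^K-e^{-tW}\to0$ in operator norm, $q_K\toP\qE$.
\end{proof}

Finally we justify the remark on averaging. Take $r=b+1$ at every step in \eqref{eq:factor}. The run is non-oscillating, $x_k$ is a positive multiple of $(r-W)^kx_0$, and
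\begin{equation}\label{eq:neumann}
m=\frac s\alpha\sum_{k\ge0}\frac{(r-W)^kx_0}{(r+s)^{k+1}} .
\end{equation}
Since $\|r-W\|\le r+s/2$, this series converges geometrically at a rate independent of $n$.

\section{Conclusion and future work}

The bump found in \cite{BM} captures a universal fraction of the Bayes-optimal squared overlap. Learning rates and momenta can improve on it only through oscillations, and they need $(1+o(1))n$ steps to close the gap.

We have not determined the best overlap of short oscillating schedules outside the range of corollary \ref{cor:exact}. Our constant $\delta$ is exponentially small in $1/\epsilon$, and we do not expect this to be sharp. Gaussian noise was used to identify the posterior and to control the eigenvalue gaps. The lemmas of section \ref{sec:filters} are deterministic, so they may apply to other models with the same optimal filter.

\appendix

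\section{Proof of propositions \ref{pr:spectral} and \ref{pr:bayes}}\label{app:bayes}

\begin{proof}[Proof of proposition \ref{pr:spectral}]
The smallest eigenvalue of $H+\sqrt\lambda uu^T$ converges in probability to $-2$. The largest converges to $2$ if $\lambda\le1$, and to $\sqrt\lambda+1/\sqrt\lambda$ otherwise \cite{BN}. This locates the spectrum of $W$.

The measure $w\,\nu(dw)$ is the image of the semicircle law under $x\mapsto1+\lambda-\sqrt\lambda x$. Wigner's theorem and interlacing give the limit of the trace.

Let $W_0=1+\lambda-\sqrt\lambda H$ and $z>0$. The vector $u$ is uniform and independent of $W_0$, so
\[
\ip u{(z+W_0)^{-1}u}\toP G:=\int\frac w{z+w}\,d\nu .
\]
The semicircle equation $G(z+1+\lambda-\lambda G)=1$ can be written $zG=(1-G)(1-\lambda G)$. At $z=s$, with $Q=1-G$, this is the equation stated after \eqref{eq:qbar}. The Sherman--Morrison formula now gives
\[
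\ip u{(z+W)^{-1}u}\toP\frac G{1-\lambda G}=\frac{1-G}z=\int\frac{d\nu}{z+w}.
\]
Since the spectrum is bounded, $\ip u{f(W)u}\toP\int f\,d\nu$.

Write $x_0=\alpha u+\sqrt{1-\alpha^2}\,u'$. Given $(u,W)$, the vector $u'$ is uniform on the unit sphere of $u^\perp$. By Chebyshev's inequality, $\ip u{f(W)u'}$ and $\ip{u'}{f(W)u'}-\frac1n\operatorname{Tr}f(W)$ are $o_\PP(1)$. The remaining limits follow from $\alpha^2+(1-\alpha^2)w=(1-\alpha^2)(s+w)$.
\end{proof}

\begin{proof}[Proof of proposition \ref{pr:bayes}]
Given $(Y,\theta_0)$, the vector $u$ lies on $\Sigma=\{y:\|y\|=1,\ \ip y{x_0}=\alpha\}$. Its density with respect to the uniform measure is proportional to $\exp(\frac\lambda2\ip y{Yy})$. Since $\|y\|$ and $\ip y{x_0}$ are constant on $\Sigma$, this density is also proportional to $e^{-nE(y)}$, where
\[
E(y)=\tfrac12\ip{y-m}{(s+W)(y-m)} .
\]
Let $\Gamma$ be the Gaussian measure on $\mathbb R^n$ with density proportional to $e^{-nE}$. It has mean $m$ and covariance $n^{-1}(s+W)^{-1}\preceq\frac2{sn}I$. Under $\Gamma$, the variables $\ip y{x_0}$ and $\|y\|^2$ have variances $O(1/n)$. By proposition \ref{pr:spectral} their means satisfy
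\[
\ip m{x_0}\toP\alpha,\qquad\|m\|^2+\frac1n\operatorname{Tr}(s+W)^{-1}\toP\int\frac s{s+w}\,d\nu+\int\frac w{s+w}\,d\nu=1 .
\]

Write $y=hx_0+\varrho z$, with $\varrho\ge0$ and $z\perp x_0$ a unit vector, and put $\Pi y=\alpha x_0+\sqrt{1-\alpha^2}\,z\in\Sigma$. For a small fixed $\zeta>0$ let
\[
U=\bigl\{y:|h-\alpha|\le\zeta,\ |\varrho-\sqrt{1-\alpha^2}|\le\zeta\bigr\}.
\]
With high probability $\Gamma(U)\ge\frac12$. On $U$ we have $\|y-\Pi y\|\le2\zeta$ and $|E(y)-E(\Pi y)|\le C\zeta$, where $C$ depends only on $\lambda$ and $\alpha$. Lebesgue measure is the product $dh\,\varrho^{n-2}d\varrho\,dz$. So for every Borel set $F\subset\Sigma$,
\[
\PP(u\in F\mid Y,\theta_0)\le e^{2Cn\zeta}\,\frac{\Gamma(U\cap\Pi^{-1}F)}{\Gamma(U)} .
\]
Take $F=\{y\in\Sigma:|\ip{y-m}{\hat x}|>\epsilon\}$ and $\zeta\le\epsilon/4$. On $U\cap\Pi^{-1}F$ we have $|\ip{y-m}{\hat x}|>\epsilon/2$. The Gaussian tail bound shows that the right side is at most $4\exp(2Cn\zeta-sn\epsilon^2/16)$. This tends to zero if $\zeta$ is small enough.
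\end{proof}

\section{Proof of proposition \ref{pr:regular}}\label{app:regular}

{\it A) Gaps.} The ordered eigenvalues of $H$ have density proportional to $e^{\Phi}$ on the convex set $\{y_1<\dots<y_n\}$, where
\[
\Phi(y)=\sum_{i<j}\log(y_j-y_i)-\frac n4\sum_iy_i^2
\]
is concave. By a theorem of Stieltjes \cite[section 6.7]{Sz}, its maximizer $y^*$ is $\sqrt{2/n}$ times the vector of zeros of the $n$-th Hermite function. That function solves $\varphi''+(2n+1-x^2)\varphi=0$, so by Sturm comparison its zeros are at least $\pi/\sqrt{2n+1}$ apart. In particular $y^*_{i+1}-y^*_i\ge1/n$.

Let $\Delta(y)=\Phi(y^*)-\Phi(y)$. Convexity gives $\Delta(\frac{y+y^*}2)\le\frac12\Delta(y)$. A change of variables then gives $\int e^{-\Delta/2}\le2^n\int e^{-\Delta}$, that is, $\E e^{\Delta/2}\le2^n$. Since $\nabla\Phi(y^*)=0$, we also have
\[
\Delta(y)=\sum_{i<j}\ell\Bigl(\frac{y_j-y_i}{y^*_j-y^*_i}\Bigr)+\frac n4\|y-y^*\|^2,\qquad\ell(x)=x-1-\log x\ge0 .
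\]
Let $\sigma_0\in(0,1)$, and consider the event that at least $\epsilon n/5$ gaps are smaller than $\sigma_0/n$. On this event $\Delta\ge\epsilon n\ell(\sigma_0)/5$. Its probability for $H$ is thus at most $2^ne^{-\epsilon n\ell(\sigma_0)/10}$.

Given $u$, the law of $H+\sqrt\lambda uu^T$ is obtained by shifting the Gaussian coordinate $\ip u{Hu}\sim\mathcal N(0,2/n)$ by $\sqrt\lambda$. Its density with respect to the law of $H$ has second moment $e^{n\lambda/2}$. By Cauchy--Schwarz, the same event for $H+\sqrt\lambda uu^T$ has probability at most
\[
\bigl(e^{n\lambda/2}\,2^n\,e^{-\epsilon n\ell(\sigma_0)/10}\bigr)^{1/2}.
\]
This tends to zero for a small enough $\sigma_0=\sigma_0(\lambda,\epsilon)$. The gaps of $W$ are $\sqrt\lambda$ times those of $H+\sqrt\lambda uu^T$.

\smallskip
{\it B) Weights.} Let $Z\sim\mathcal N(0,I/n)$ be independent of $(u,W)$, and realize $u'$ from appendix \ref{app:bayes} as the normalized projection of $Z$ on $u^\perp$. Then $z=\alpha u+\sqrt{1-\alpha^2}\,Z$ satisfies $\|z-x_0\|=o_\PP(1)$. Put $d_n=(\sigma(1-\alpha^2)/n)^{1/2}$.

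Given $(u,W)$, the coordinates $\ip z{\mathbf e_i}$ are independent Gaussians of variance $(1-\alpha^2)/n$. Whatever its mean, each has modulus below $2d_n$ with probability at most $2\sqrt\sigma$. Also, the fraction of coordinates of $z-x_0$ with modulus above $d_n$ is $o_\PP(1)$. So the fraction of indices with $|c_i|<d_n$ is at most $2\sqrt\sigma+o_\PP(1)$.

The proposition follows with $\sigma=\min\{\sqrt\lambda\,\sigma_0,\ \epsilon^2/100\}$. \qed

\section{Asymptotic analysis}

\subsection{Sharpness of the constants}\label{app:sharp}

For $\lambda\le1$, the variable $\tilde V=V/(s+a)$ has density proportional to
\[
\frac{\sqrt{v-1}}{v(v-S)}\sqrt{(1-v/B)_+}\quad(v>1),\qquad S=\frac s{s+a},\quad B=\frac{s+b}{s+a}.
\]
This function is dominated by $1/(v\sqrt{v-1})$. In the regime of theorem \ref{th:bump}(i) we have $S\to0$ and $B\to\infty$, so $\tilde V\to V_0$ in total variation. In the regime of (ii) we have $S=1$ and $B\to\infty$, so $\tilde V\to V_1$. Call the limit $V_j$. By \eqref{eq:extremal} we must show that $\mathcal E(\tilde V)\to\mathcal E(V_j)$.

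Lemma \ref{le:chord} with $I=[a,b]$ restricts the supremum defining $\mathcal E(\tilde V)$ to $t\le1$. The ratio in \eqref{eq:eff} converges uniformly on compact subsets of $t>0$. For $t\le t_0$ and any $M$, we split at $\tilde V=M$ and use Cauchy--Schwarz to get
\[
\frac{\E\,\tilde Ve^{-t\tilde V}}{(\E\,\tilde V^2e^{-2t\tilde V})^{1/2}}\le\PP(\tilde V>M)^{1/2}+\frac M{(\E\,\tilde V^2e^{-2t_0\tilde V})^{1/2}} .
\]
The right side converges to the same expression for $V_j$. Since $\E V_j^2=\infty$, that expression is arbitrarily small if we take $M$ large and then $t_0$ small. Small values of $t$ therefore do not contribute, and the suprema converge.

\subsection{Three oscillating steps that beat the flow}\label{app:example}

Take $s=\lambda$ large and put $y=w/\lambda$, with $w$ distributed as in section \ref{sec:bump}. Then $y=0$ with probability $1-\Theta(1/\lambda)$. Otherwise $y=1+O(\lambda^{-1/2})$, with conditional variance $\Theta(1/\lambda)$. As in \eqref{eq:eff}, proposition \ref{pr:spectral} shows that a fixed filter $p(y)$ has limiting squared overlap $\qB^2(1-\mathcal L)$, where
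\[
\mathcal L=\min_c\E\bigl(1-c(1+y)p(y)\bigr)^2 .
\]

For the optimally stopped flow, the minimizing function is $\phi(y)=c(1+y)e^{-ty}$ with $t\in[0,1]$. Suppose $\mathcal L=o(\lambda^{-2})$ along a subsequence. Then $\phi(0)\to1$, $\phi(1)\to1$ and $\phi'(1)\to0$. The first two limits force $t\to\log2$ and the third forces $t\to\frac12$, a contradiction. So for the flow $\mathcal L$ is at least a constant times $\lambda^{-2}$.

Now for $r\in(0,1)$ define $R>1$ by $\frac1{R-1}=\frac12+\frac2{1-r}$, and let
\[
p(y)=(1-y/r)^2(1-y/R),\qquad f(y)=(1+y)p(y).
\]
Then $f(0)=1$ and $f'(1)=0$. The value $f(1)$ tends to $\infty$ as $r\to0$ and to $0$ as $r\to1$, so we may fix $r$ with $f(1)=1$. For this filter $\mathcal L=O(\lambda^{-3})$.

By proposition \ref{pr:spectral}, the limiting Rayleigh quotients $\rho_0,\rho_1,\rho_2$ stay bounded as $\lambda\to\infty$. The roots $\lambda r,\lambda r,\lambda R$ therefore correspond to positive learning rates in \eqref{eq:factor}. For large $\lambda$, these three steps have limiting overlap strictly above $\qE$.

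\end{document}
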